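# A Row-by-Row Proof of the Waterfilling Structure in Information-Theoretic Measurement Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the structure theorem of Wang *et al.* for energy-constrained measurement design in Gaussian noise. The source is arbitrary with finite second moments, and the trade-off parameter is any real number. An optimal matrix pairs eigenvectors of the noise covariance with eigenvectors of a generalized MMSE matrix, and its energies obey a two-case waterfilling condition. When the multiplier of the constraint is zero, this holds after a rotation of the whitened measurements. The proof uses three elementary changes to the rows of the matrix, and the gradient formula is proved along the way. The two sorting conventions and the zero-energy threshold test in the published statement are false if taken literally. They are corrected here, with a counterexample for each.

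**Index Terms**—Projection design, information bottleneck, waterfilling, MMSE matrix, compressive sensing

## 1 Introduction

A compressive measurement may have to serve both classification and signal recovery. Wang, Chen, Rodrigues, Wilcox, Calderbank and Carin [1] weigh these goals with an information-theoretic metric (ITM), a linear combination of two mutual informations. Their main result, [1, Theorem 3], describes the singular value decomposition of the best measurement matrix under Gaussian noise and an energy constraint, for a general source.

That result descends from work on precoding. The link between mutual information and minimum mean-square error (MMSE) [2], [3] led to waterfilling rules for non-Gaussian inputs [4], [5]. Payaró and Palomar [6] found the optimal left singular vectors using a matrix lemma from [7], and Lamarca [8] observed that the optimum diagonalizes the MMSE matrix. Carson *et al.* [9] treated measurement design for recovery, and Chen *et al.* [10] treated classification.

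The shortest argument known to us for the general metric is that of [1], which extends the one in [10]. It imports the gradient formula, applies the Karush–Kuhn–Tucker (KKT) conditions, and simultaneously diagonalizes two commuting matrices. It then sets up a second KKT system, with a second imported derivative formula. The commutation step requires a nonzero multiplier.

In this paper we whiten the noise and work with the rows of the measurement matrix. Three observations suffice:

1. Rotating two rows into each other preserves the metric. At least energy, the rows are therefore orthogonal.
2. Turning one row preserves the energy. At an optimum, each nonzero row is therefore an eigenvector of the generalized MMSE matrix.
3. Moving energy between rows cannot help. The nonzero rows therefore share one marginal gain, which no zero row exceeds.

Each step is calculus in one variable. No KKT conditions, commuting matrices, trace inequalities or concavity results are used, and a zero multiplier needs no separate argument. Finite second moments replace the regularity conditions assumed in [1]. The theorem is proved with the corrections described in Section 4.1, which the examples of Section 5 show to be necessary.

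The ingredients have precedents. Saving energy at a fixed objective value is the idea of [6], [7], carried out here by Jacobi's plane rotations. The third step is the classical exchange argument on a simplex [11]. The gradient is computed by the method of Han and Song [12], in matrix form. Our contribution is the arrangement that obtains the whole theorem from these steps, together with the corrections.

Section 2 sets up the problem. Sections 3 and 4 state the gradient formula and the structure theorem, Section 5 gives the examples, and Section 6 concludes. Both theorems are proved in the Appendix.

## 2 The Design Problem

### 2.1 Problem Statement

Let $X\in\{1,\dots,L\}$ be a label with probabilities $\pi_x>0$. Let $Y\in\mathbb R^n$ be a signal with arbitrary class-conditional laws and $\mathbb E|Y|^2<\infty$. This moment condition is implicit in [1], which takes the covariance of $Y$ as given. The measurement is

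$$\tilde Y=\Phi Y+N,\qquad \Phi\in\mathbb R^{m\times n},\quad m\le n,$$

where $N\sim\mathcal N(0,\Sigma)$ is independent of $(X,Y)$ and $\Sigma$ is positive definite. For $\beta\in\mathbb R$, the problem is

$$\max_\Phi\ \big\{I(X;\tilde Y)-\beta I(Y;\tilde Y)\big\}\quad\text{subject to}\quad \operatorname{tr}(\Phi\Phi^T)\le m. \tag{1}$$

We call $\operatorname{tr}(\Phi\Phi^T)$ the *energy*. As in [1], define the symmetric matrices

$$E=\mathbb E\operatorname{Cov}(Y\mid\tilde Y),\qquad \tilde E=\mathbb E\operatorname{Cov}\big(\mathbb E[Y\mid\tilde Y,X]\,\big|\,\tilde Y\big),\qquad E'_\beta=\tilde E-\beta E,$$

all of which depend on $\Phi$.

### 2.2 Whitening and Equivalent Designs

Let $U_\Sigma=[u_1,\dots,u_m]$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_1^2\le\dots\le\sigma_m^2$. Multiplying $\tilde Y$ by the invertible matrix $U_\Sigma^T\Sigma^{-1/2}$ gives

$$T=AY+Z,\qquad Z\sim\mathcal N(0,I_m).$$

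The rows of $A$, written as column vectors, satisfy

$$a_i=\Phi^Tu_i/\sigma_i,\qquad \operatorname{tr}(\Phi\Phi^T)=\sum_{i=1}^m\sigma_i^2|a_i|^2. \tag{2}$$

Write $F(A)$ for the objective in (1). For orthogonal $O$, the observation $OAY+Z$ has the same joint law with $(X,Y)$ as $OT$. Hence replacing $A$ by $OA$ changes neither $F$ nor $E'_\beta$, though it may change the energy. We call two designs related in this way *equivalent*. The designs equivalent to $\Phi$ are the matrices $\Sigma^{1/2}O\Sigma^{-1/2}\Phi$ with $O$ orthogonal.

## 3 Gradient of the Metric

The following formula is [1, Theorem 1], and its two terms come from [3] and [10]. We prove it in full, with the continuity needed at zero rows.

**Theorem 1.** *In the setting of Section 2, $E'_\beta$ is a continuous function of $A$, the function $F$ is continuously differentiable, and*

$$\nabla F(A)=AE'_\beta,\qquad\text{that is,}\qquad \nabla_{a_i}F=E'_\beta\,a_i. \tag{3}$$

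## 4 Structure of the Optimal Design

**Theorem 2.** *Let $\mathbb E|Y|^2<\infty$ and $\beta\in\mathbb R$. Problem (1) has a solution, and every solution is equivalent to a solution*

$$\Phi^*=U_\Sigma\,\big[\operatorname{diag}(\sqrt{\lambda_1^*},\dots,\sqrt{\lambda_m^*}),\ \mathbf 0\big]\,V^T \tag{4}$$

*with the following properties.*

*(a) The columns of $U_\Sigma$ form an orthonormal eigenbasis of $\Sigma$, with $\sigma_1^2\le\dots\le\sigma_m^2$. The columns $v_1,\dots,v_n$ of $V$ form an orthonormal eigenbasis of $E'_\beta(\Phi^*)$, not necessarily sorted by eigenvalue. Moreover, $\lambda_1^*/\sigma_1^2\ge\dots\ge\lambda_m^*/\sigma_m^2\ge0$.*

*(b) Let $\Phi_{i,t}$ be (4) with $\lambda_i^*$ replaced by $t\ge0$, and put*

$$g_i(t)=\sigma_i^{-2}\,v_i^TE'_\beta(\Phi_{i,t})\,v_i .$$

*There is a multiplier $\eta\ge0$, with $\eta\,(m-\sum_i\lambda_i^*)=0$, such that for each $i$*

$$\text{either}\quad \lambda_i^*=0\ \text{ and }\ g_i(0)<\eta,\qquad\text{or}\quad g_i(\lambda_i^*)=\eta. \tag{5}$$

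*(c) If $\eta>0$, then $\Phi^*$ is the given solution itself.*

*Finally, if $\beta>1$, the solutions are exactly the feasible $\Phi$ for which $\Phi Y$ is almost surely constant. Thus $\Phi=0$ is a solution, and it is the only one when $\operatorname{Cov}(Y)$ is nonsingular.*

### 4.1 Discussion

The function $f_i(\beta,t)$ of [1] is $1/g_i(t)$. For positive quantities, (5) says that either mode $i$ is empty and its step $f_i(\beta,0)$ lies above the water level $1/\eta$, or $f_i(\beta,\lambda_i^*)=1/\eta$. We use reciprocals, as does [1, Section 4.1], because $g_i$ may be zero or negative. By (4) and (5), $\Sigma^{-1}\Phi^*E'_\beta=\eta\Phi^*$, so $\eta$ is the usual multiplier. Theorem 2 departs from the wording of [1, Theorem 3] in three respects.

*Ordering.* The statement in [1] sorts both the $\lambda_i^*$ and the eigenvalues of $E'_\beta$ in descending order. Its proof obtains the alignment only up to two permutations, and then sets them to the identity. Examples 1 and 2 show that neither ordering holds in general. The statements in [9], [10] retain a permutation, and [13] discusses the same ambiguity for weighted mean-square error. Part (a) supplies an ordering that always holds.

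Both printed orderings can be met if $\Sigma=\sigma^2I_m$ and $r=\operatorname{rank}\Phi^*<m$. In that case, sort the freely chosen vectors $v_{r+1},\dots,v_n$ in the proof by descending eigenvalue. By (5), the first $r$ eigenvalues equal $\eta\sigma^2$, and the next is no larger.

*Threshold.* Equation (12) of [1] presents (5) as a test: if $g_i(0)<\eta$ then $\lambda_i^*=0$, and otherwise $g_i(\lambda_i^*)=\eta$. The second implication always follows from (5). The first follows whenever $g_i$ is nonincreasing. This is so for pure recovery ($X$ independent of $Y$ and $\beta<0$), where $g_i$ is a positive multiple of an MMSE and lowering $t$ degrades the observation. Example 3 shows that the first implication can fail. The two cases actually derived in the proof in [1] are both contained in (5).

*Degenerate problems.* The passage to an equivalent design cannot be dropped when $\eta=0$. If $\beta=0$ and $X$ is independent of $Y$, then every feasible matrix is optimal, aligned with $\Sigma$ or not. Similarly, for $\beta>1$, energy may be spent harmlessly on directions in which $Y$ is constant.

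## 5 Examples

**Example 1 (the eigenvalues of $E'_\beta$ need not descend).** Take $m=1$, $n=2$, $\Sigma=1$, $\beta=-1$, and $Y\sim\mathcal N(0,I_2)$ independent of $X$. The objective is $\frac12\log(1+|\Phi|^2)$, so the solutions are the unit rows $v^T$. At such a solution $E'_\beta=I_2-\frac12vv^T$, and $v$ belongs to the *smaller* eigenvalue.

**Example 2 (the energies need not descend).** Take $m=n=2$, $\Sigma=\operatorname{diag}(\frac14,\frac12)$ and $\beta=\frac12$. Start with a continuous label $X'$, jointly Gaussian with $Y$, such that $\operatorname{Cov}(Y)=I_2$ and $\operatorname{Cov}(Y\mid X')=\frac14I_2$. This is a Gaussian information bottleneck [14]. If $q_1,q_2$ are the eigenvalues of $AA^T$, then

$$F(A)=\tfrac14\sum_{i=1}^2\big[\log(1+q_i)-2\log(1+q_i/4)\big].$$

Each summand has its unique maximum at $q_i=2$. The solutions are therefore the matrices with $\Phi\Phi^T=2\Sigma=\operatorname{diag}(\frac12,1)$, which are feasible.

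To obtain a finite label, quantize $X'$ by nested finite partitions that generate the Borel sets. The resulting labels $X_k$ satisfy $I(X_k;T)\uparrow I(X';T)$ [15]. All these functions of $A$ are continuous, so by Dini's theorem the convergence is uniform on the feasible set. For large $k$, every solution thus has $\Phi\Phi^T$ close to $\operatorname{diag}(\frac12,1)$. In (4) this forces $\lambda_1^*<\lambda_2^*$.

**Example 3 (the threshold test can fail).** Take $m=n=1$, $\Sigma=1$, $\beta=0$, and two equally likely classes with $Y\mid X=x\sim\mathcal N(0,x)$ for $x=1,2$. For $\Phi=\sqrt t$,

$$\mathbb E[Y\mid\tilde Y,X]=\frac{\sqrt t\,X}{1+tX}\,\tilde Y.$$

This vanishes at $t=0$, so $g_1(0)=0$. For $t>0$ and $\tilde Y\ne0$ it takes different values on the two classes, both of which have positive posterior probability. Hence $g_1(t)>0$ for $t>0$. By (3), the objective is strictly increasing in $t$, so $\lambda_1^*=1$.

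For any $\eta>0$ the test would give $\lambda_1^*=0$, and for $\eta=0$ it would require $g_1(1)=0$. Condition (5) holds with $\eta=g_1(1)$.

## 6 Conclusions

For Gaussian noise and any source with finite second moments, the structure of the energy-constrained ITM design follows from three changes to the rows of the whitened matrix. The argument covers all real $\beta$, including a slack constraint. It yields mode alignment, the two-case waterfilling condition, and an ordering of the modes by $\lambda_i^*/\sigma_i^2$. As in [1], the description is a necessary fixed-point condition, since $E'_\beta$ depends on the design.

## Appendix: Proofs of Theorems

**Proof of Theorem 1.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Then $J(A):=I(Y;T)=\mathbb E\,\ell(A)$, where

$$\ell(A)=\log\varphi(Z)-\log\int\varphi\big(Z+A(Y-y)\big)\,P_Y(dy).$$

Since $Z+A(Y-y)=T-Ay$, the measure being integrated is proportional to the posterior $P(dy\mid T)$. Let $\hat Y$ and $C$ be the posterior mean and covariance, so that $E=\mathbb EC$.

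Hold $(Y,Z)$ fixed, as in [12]. Both $\varphi$ and $\nabla\varphi$ are bounded, and $P_Y$ has finite second moments. By dominated convergence, $\hat Y$ and $C$ are continuous in $A$, and $\ell$ is continuously differentiable with

$$\nabla\ell(A)=\int(T-Ay)(Y-y)^T\,P(dy\mid T)=(T-A\hat Y)(Y-\hat Y)^T+AC.$$

The first term on the right has conditional mean zero given $T$, so $\mathbb E\nabla\ell(A)=AE$. Since $T-A\hat Y=\mathbb E[Z\mid T]$, the Cauchy–Schwarz inequality gives, in Frobenius norm,

$$\mathbb E\|\nabla\ell(A)\|\le\sqrt{m\,\mathbb E|Y|^2}+\|A\|\,\mathbb E|Y|^2.$$

Fubini's theorem therefore applies along line segments. It shows that $J$ is finite, because $\ell(0)=0$, and that

$$J(A+H)-J(A)=\int_0^1\operatorname{tr}\big[(A+sH)\,E(A+sH)\,H^T\big]\,ds, \tag{6}$$

where $E(A+sH)$ denotes $E$ evaluated at $A+sH$.

For each $v\in\mathbb R^n$ we have $\mathbb E[v^TCv]+\mathbb E(v^T\hat Y)^2=\mathbb E(v^TY)^2$. Both terms on the left are lower semicontinuous in $A$ by Fatou's lemma. Their sum is a finite constant, so both are continuous. Thus $E$ is continuous, and (6) gives $\nabla J=AE$.

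Finally, the chain rule for the Markov chain $X\to Y\to T$ gives

$$F(A)=(1-\beta)\,I(Y;T)-\sum_x\pi_x\,I(Y;T\mid X=x). \tag{7}$$

Apply what was just proved to $P_Y$ and to each $P_{Y|X=x}$. This gives $\nabla F=AM$ with the continuous matrix

$$M=(1-\beta)E-\mathbb E\operatorname{Cov}(Y\mid T,X).$$

By the law of total covariance, $M=\tilde E-\beta E$. □

**Proof of Theorem 2.** A solution exists because $F$ is continuous and the feasible set is compact. Given a solution, let $\Phi^*$ have least energy in its compact equivalence class, keeping the given solution if it already does. Then $\Phi^*$ is also a solution. Let $a_1,\dots,a_m$ be its whitened rows (2), and put $M=E'_\beta(\Phi^*)$.

*Step 1: Rotate two rows.* Within each eigenspace of $\Sigma$, choose the $u_i$ to diagonalize the quadratic form $u\mapsto|\Phi^{*T}u|^2$, in descending order. Then

$$a_i^Ta_j=0\quad\text{and}\quad|a_i|\ge|a_j| \tag{8}$$

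whenever $i<j$ and $\sigma_i=\sigma_j$.

If $\sigma_i<\sigma_j$, replace $a_i$ and $a_j$ by $a_i\cos\theta+a_j\sin\theta$ and $a_j\cos\theta-a_i\sin\theta$. The new design is equivalent to $\Phi^*$, and its energy is

$$\text{const}-(\sigma_j^2-\sigma_i^2)\,|a_i\cos\theta+a_j\sin\theta|^2.$$

This is least at $\theta=0$. Differentiating there, and comparing with $\theta=\pi/2$, gives (8). So (8) holds for all $i<j$.

*Step 2: Turn one row.* Moving a nonzero row $a_i$ on the sphere of radius $|a_i|$ preserves the energy, so it cannot increase $F$. By (3), the gradient $Ma_i$ is therefore normal to that sphere, that is, parallel to $a_i$.

With (8), the vectors $v_i=a_i/|a_i|$ for $a_i\neq0$ are orthonormal eigenvectors of the symmetric matrix $M$. Complete them to an orthonormal eigenbasis $v_1,\dots,v_n$, and put $\lambda_i^*=\sigma_i^2|a_i|^2$. Then $\Phi^*=\sum_{i\le m}\sqrt{\lambda_i^*}\,u_iv_i^T$. This proves (4) and (a).

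*Step 3: Move energy between rows.* Keep the $u_i$ and $v_i$ fixed, and let the rows be $\sqrt{\lambda_i}\,v_i/\sigma_i$. By (3),

$$\frac{\partial F}{\partial\lambda_i}=\frac{v_i^TE'_\beta v_i}{2\sigma_i^2}\qquad\text{for }\lambda_i>0.$$

The right side is continuous for all $\lambda_1,\dots,\lambda_m\ge0$, and it equals $\frac12g_i(\lambda_i^*)$ at $\Phi^*$. Regard the unused energy $\lambda_0^*=m-\sum_{i\ge1}\lambda_i^*$ as an extra mode with $g_0\equiv0$, and define

$$\eta=\max_{0\le j\le m}g_j(\lambda_j^*)\ \ge 0.$$

Suppose that $\lambda_i^*>0$ and $g_i(\lambda_i^*)<\eta$ for some $i\in\{0,\dots,m\}$. Move a small amount $s>0$ of energy from mode $i$ to a mode attaining the maximum. The design stays feasible, and $dF/ds\to\frac12(\eta-g_i(\lambda_i^*))>0$ as $s\downarrow0$. So $F$ increases, which is a contradiction.

Hence $g_i(\lambda_i^*)\le\eta$ for every $i$, with equality whenever $\lambda_i^*>0$. For $i\ge1$ this is (5), and for $i=0$ it says $\eta\lambda_0^*=0$. This proves (b).

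If $\Phi^*$ differs from the given solution, it has strictly smaller energy. Then $\lambda_0^*>0$, and so $\eta=0$. This proves (c).

Lastly, let $\beta>1$. By (7), $F\le(1-\beta)I(Y;T)\le0=F(0)$. So a feasible design is optimal exactly when $I(Y;T)=0$, that is, when $T$ is independent of $Y$. Since $\mathbb E[T\mid Y]=AY$, this happens exactly when $\Phi Y$ is almost surely constant. □
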